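# Optimal Convergence over Heterogeneous Local Data Sets in ⌊d/2⌋+1 Rounds, and the Largest Permissible Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compute nodes with heterogeneous local data jointly minimize a smooth, $\mu$-strongly convex objective on $\mathbb R^d$, $d\ge2$, using $K$ gradient computations. Van Dijk et al. (2020) obtain an $O(1/K)$ mean squared error, within a factor $10368$ of optimal, with about $\sqrt K$ communication rounds and delays of about $\sqrt{t/\ln t}$ at computation $t$. Other known methods use fewer rounds, but their number still grows with $K$. Under the same assumptions on the problem, we attain the optimal error $(1+o(1))\sigma^2/(\mu^2K)$ in $\lfloor d/2\rfloor+1$ rounds, where $\sigma^2$ is the local gradient variance at the minimum. More generally, this guarantee is attainable with $R$ rounds and delay $t-t^\theta$ if and only if $1+\theta+\dots+\theta^{R-1}>d/2$. The critical delay is therefore $t-t^{1-2/d}$. The lower bound covers randomized algorithms with adaptive local steps, higher derivatives and unlimited messages. When $d$ may grow with $K$, the optimal number of rounds is $\Theta(\min\{d,\ln K\})$.

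## 1 Introduction

Fitting a model to data spread over $n$ compute nodes amounts to solving

$$\min_{w\in\mathbb R^d}\Big\{F(w)=\sum_{c=1}^np_cF_c(w)\Big\},\qquad F_c(w)=\mathbb E_{\xi\sim\mathcal D_c}[f(w;\xi)].$$

The known weights $p_c>0$ sum to one. Only node $c$ can sample from $\mathcal D_c$, and the local distributions may be unrelated. The nodes communicate through an aggregator. Throughout, $n,d\ge2$.

Van Dijk et al. [16] run Hogwild! on this problem with almost linearly increasing mini-batch sizes. For $L$-smooth convex losses and a $\mu$-strongly convex $F$ with minimizer $w_*$, their main theorem bounds the mean squared error after $K$ gradient computations by

$$\frac{4\cdot36^2N}{\mu^2K}+O\Big(\frac1{K\ln K}\Big),\qquad N=2\sum_cp_c\,\mathbb E_{\mathcal D_c}\|\nabla f(w_*;\xi)\|^2.\tag{1}$$

Up to a logarithmic factor, their method uses $\sqrt K$ rounds. Computation $t$ needs to see only the first $t-\tau(t)$ updates, with $\tau(t)\approx\sqrt{t/\ln t}$. They leave open whether larger delays are permissible.

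We determine the best leading constant, number of rounds and delay exponent over all algorithms of the following kind.

**Definition 1.** An *$R$-round algorithm with delay $\tau$* performs gradient computations $t=0,\dots,K-1$. It fixes in advance which node performs each computation, and it fixes integer cutoffs $0=T_0\le T_1\le\dots\le T_R=K$.

- In one computation, node $c$ evaluates $\nabla f(x;\xi)$ at a point $x$ of its choice, for a new sample $\xi\sim\mathcal D_c$ or one it drew earlier. This is its only access to the data.
- At cutoff $T_i$ the nodes upload messages. The aggregator forms broadcast $i$, a function of the first $T_i$ computations. Broadcast $R$ is the output $w_R$.
- In computation $t$, a node may use shared randomness, its own past, and the broadcasts with $T_i\le t-\tau(t)$.

We consider the delay functions

$$\tau_\theta(t)=t-t^\theta,\quad 0<\theta\le1,\qquad\text{and write}\qquad S=1+\theta+\dots+\theta^{R-1}.$$

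The case $\theta=1$ is ordinary intermittent communication, with $S=R$. For $\theta<1$, a node has heard about only a vanishing fraction of the work done so far.

Our starting point is that a gradient difference evaluated on one sample has little variance when the two points are close. A node can therefore tabulate its local gradient around the current model to relative accuracy almost $K^{-1/d}$, using only $o(K)$ computations. One exchange of tables shrinks the optimization error by that factor, so just over $d/2$ exchanges bring it below the statistical error $K^{-1/2}$.

**Contributions.** Here $\sigma^2$ is the average local gradient variance at $w_*$, which is at most $N/2$.

**[I]** If $S>d/2$, our algorithm has error at most $\sigma^2/(\mu^2K)+O(K^{-1-\delta})$ for some $\delta>0$ (Theorem 2). In particular, $\lfloor d/2\rfloor+1$ rounds suffice for every condition number and any amount of heterogeneity. The algorithm does not use $L$, $\mu$ or $\sigma$.

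**[II]** The leading constant is optimal, and is smaller than that of (1) by a factor of at least $10368$. If $F$ has a Hessian at $w_*$, we also attain the asymptotic risk of empirical risk minimization on the pooled data (Corollary 1).

**[III]** Every algorithm has worst-case error $\Omega(K^{-2S/d})$, even without noise (Theorem 3). Hence the condition $S>d/2$ is necessary for [I], and the critical delay is $t-t^{1-2/d}$ (Corollary 2).

**[IV]** Uniformly in the dimension, $\Theta(\min\{d,\ln K\})$ rounds are necessary and sufficient (Corollary 3).

Our algorithm is not a Hogwild! recursion. It needs $K$ in advance, evaluates some samples at two points, and uploads many vectors per round. With $d+1$ rounds its total upload is $o(\sqrt K)$ vectors per node. This is less than in [16], but more than for mini-batch SGD with $O(\ln K)$ rounds. The guarantee in [I] takes effect only when $K$ is at least exponential in $d$. For smaller $K$, [IV] gives the optimal order of the number of rounds.

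## 2 Related Work

**Unbiased Local Data (iid).** With identical local distributions and enough smoothness, one averaging step suffices [18]. DANE [14] minimizes a local surrogate corrected by the global gradient, and benefits from similarity between nodes. Our aggregator also uses a corrected surrogate, but builds it from tables, so no similarity is needed.

**Biased Local Data (heterogeneous).** Woodworth, Patel and Srebro [17] show that accelerated mini-batch SGD reaches the $O(1/K)$ rate in $O(\sqrt{L/\mu}\,\ln K)$ rounds. This is optimal in high dimension for algorithms with span-type restrictions [1, 17]. Recent refinements for local SGD assume bounded second-order heterogeneity [12]. Geometrically growing batches, which we use when $d$ is large, are a standard device [5].

**Asynchronous Training.** For identically distributed gradients, delayed SGD keeps its rate under a constant delay of order $K\mu/L$, up to logarithms [2, 15]. Dahan et al. [3] treat delays that depend on the data. These guarantees are dimension-free. The threshold $t-t^{1-2/d}$ concerns much older information and depends on the dimension.

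**Few Rounds in Fixed Dimension.** The closest work is by Duchi, Ruan and Yun [4]. In their model, the queries of a round are chosen together and receive independent noise. They nearly attain the sequential rate with $O(d\ln\ln K)$ rounds, and prove lower bounds by nested perturbations. We borrow both successive localization and nesting from them. Smoothness of each sample's loss, which [16] already assumes, lets us remove the dependence on $K$ and reach the exact constant.

Loginov et al. [11] prove a lower bound for batched zeroth-order queries whose exponent tends to $2R/d$ as the order of smoothness decreases to two. Zhou et al. [19] find stationary points in constantly many rounds of exact queries. These batched models have no adaptive local steps. To handle such steps, we alternate the levels of our construction between two nodes, an idea of Arjevani and Shamir [1].

**Variance Reduction.** Gradient differences on a common sample underlie SVRG [10]. Streaming SVRG [6] competes with empirical risk minimization under further regularity assumptions. Our tables apply Heinrich's multilevel Monte Carlo method for parametric integrals [9]; see also [7].

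## 3 Gradient Tables & Increasing Sample Sizes

We first describe one round and then schedule the rounds. All proofs are in the Supplementary Material.

### 3.1 One Round over Local Data Sets

A round takes a model $w$, a real sample size $s>0$ and an integer depth $b\ge2$. Put

$$A=\lceil2\log_2K\rceil,\qquad\Lambda=256\,b\ln K,\qquad m_j=\Lambda4^{b-j}.$$

The *radii* are the numbers $r=2^a$ with $a\in\{-A,\dots,A\}$.

Let $\mathcal N_0=\{0\}$. For $j\ge1$, let $\mathcal N_j$ be a maximal $2^{-j}$-separated subset of the closed unit ball. It is a $2^{-j}$-net, and comparing volumes gives $|\mathcal N_j|\le(3\cdot2^j)^d$. Give each $u\in\mathcal N_j$ a parent $u'\in\mathcal N_{j-1}$ with $\|u-u'\|\le2^{1-j}$.

The *candidates* are $w$ and the points $w+ru$, where $r$ is a radius, $u\in\mathcal N_b$ and $\|u\|\ge1/4$. A point with several such representations is listed once for each.

> **Algorithm 1: Round$(w,s,b)$.** Every average uses new independent samples.
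>
> *Compute node $c$:*
> 1. Let $g_c$ be the average of $\nabla f(w;\xi)$ over $\lceil p_cs\rceil$ samples.
> 2. For each radius $r$, each $1\le j\le b$ and each $u\in\mathcal N_j$, let $\Delta_c(r,j,u)$ be the average of $\nabla f(w+ru;\xi)-\nabla f(w+ru';\xi)$ over $\lceil p_cm_j\rceil$ samples.
> 3. Set $G_c(w)=g_c$. For a candidate $x=w+ru$ with chain of parents $0=u_0,u_1,\dots,u_b=u$, set $G_c(x)=g_c+\sum_{j=1}^b\Delta_c(r,j,u_j)$. Upload the table $G_c$.
>
> *Aggregator:*
>
> 4. Form $G=\sum_cp_cG_c$ and choose a candidate $x^+$ minimizing $\|G(x)\|$.
> 5. Broadcast the projection $w^+$ of $x^+$ onto $\{x:\|x\|\le K\}$.

**Lemma 1.** *A round uses at most $s+W(b)$ gradient computations, where*

$$W(b)=5n(2A+1)\,b\Lambda\,(3\cdot2^b)^d.$$

*There are at most $1+(2A+1)(3\cdot2^b)^d\le W(b)$ candidates.*

For $2^b\le K$ we have $W(b)=O(n(3\cdot2^b)^d\ln^4K)$, with an absolute constant.

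### 3.2 Recipe Sample Size Sequence for Delay $\tau_\theta$

Choose $0<\nu<1/d$ and $0<\beta<\theta$. For $i=1,\dots,R$, define

$$K_i=K^{\beta^{R-i}},\quad T_i=\lfloor K_i\rfloor,\quad b_i=\lceil\nu\log_2K_i\rceil,\quad s_i=T_i-\lceil K_i^{\beta/\theta}\rceil-W(b_i).\tag{2}$$

Start from $w_0=0$ and let $w_i=\mathrm{Round}(w_{i-1},s_i,b_i)$. Round $i$ is carried out within the indices $\lceil K_i^{\beta/\theta}\rceil\le t<T_i$. All unused indices, including those spent waiting for a broadcast, are charged to the budget $K$.

**Theorem 1.** *For large $K$, recipe (2) defines an $R$-round algorithm with delay $\tau_\theta$. Each node uploads $O(K^{\nu d}\ln K)$ vectors in total. Moreover, $s_i=K_i(1-O(K^{-\delta_0}))$ for some $\delta_0>0$.*

Almost the whole budget thus goes to the mini-batch of the last round. This is why no constant factor is lost.

## 4 Convergence Rate for Strongly Convex Problems

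Fix $0<\mu<L$ and $D,\sigma>0$, and let $\kappa=L/\mu$. As usual, each $F_c$ is finite and $\nabla F_c=\mathbb E_{\mathcal D_c}\nabla f$.

**Assumption 1 ($L$-smooth).** For every $\xi$, the map $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.

**Assumption 2 ($\mu$-strongly convex).** $F$ is $\mu$-strongly convex, and $\|w_*\|\le D$.

**Assumption 3 (Finite variance at the minimum).** $\sum_cp_c\,\mathbb E_{\mathcal D_c}\|\nabla f(w_*;\xi)-\nabla F_c(w_*)\|^2\le\sigma^2$.

Every problem covered by (1) satisfies these assumptions for some $D$, with $\sigma^2=N/2$. Our upper bounds do not need convexity of the individual losses. The problems in our lower bounds do have convex losses.

The *worst-case error* of an algorithm is the supremum of $\mathbb E\|w_R-w_*\|^2$ over all problems satisfying Assumptions 1–3. Unless stated otherwise, implied constants may depend on every parameter except $K$, and are uniform over these problems.

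### 4.1 Upper Bound Convergence Rate

Write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

**Lemma 2.** *Suppose that $K\ge\max\{2,D,W(b)\}$, $s\ge4^b$ and $\gamma:=30\kappa2^{-b}\le1$. If $w$ is independent of the samples drawn in the round, then*

$$\|w^+-w_*\|_{L^2}\le\gamma\,\|w-w_*\|_{L^2}+(1+\gamma)\frac{\sigma}{\mu\sqrt s}+\frac{4\kappa}{K^2}.$$

**Theorem 2.** *Let $S>d/2$. Choose $\nu<1/d$ and $\beta<\theta$ close enough to these limits that $\nu(1+\beta+\dots+\beta^{R-1})>1/2$. Then there is $\delta=\delta(d,R,\theta,\nu,\beta)>0$ such that recipe (2) satisfies*

$$\mathbb E\|w_R-w_*\|^2\le\frac{\sigma^2}{\mu^2K}+O(K^{-1-\delta}).$$

The theorem applies with $R=\lfloor d/2\rfloor+1$, both for $\theta=1$ and for all $\theta$ sufficiently close to $1$.

With $R=d+1$ and $\theta<1$ close to $1$, we may take $\nu<1/(2d)$. The upload is then $o(\sqrt K)$ vectors by Theorem 1. This one choice improves on [16] in the leading constant, the remainder, the number of rounds, the delay and the total upload.

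The same algorithm also adapts to the curvature of the problem.

**Corollary 1.** *In Theorem 2, fix a problem for which $\nabla F$ is differentiable at $w_*$, with derivative $H$. Let $\Sigma=\sum_cp_c\operatorname{Cov}_{\mathcal D_c}(\nabla f(w_*;\xi))$. Then*

$$\limsup_{K\to\infty}K\,\mathbb E\|w_R-w_*\|^2\le\operatorname{tr}(H^{-1}\Sigma H^{-1}).$$

The right side is the classical asymptotic risk of empirical risk minimization on a pooled data set with $p_cK$ samples from node $c$.

### 4.2 Lower Bound Convergence Rate

The next theorem holds even if the algorithm knows all parameters and each computation returns the value and all derivatives of $f(\cdot;\xi)$ at the chosen point.

**Theorem 3.** *There is $\alpha\in(0,1/4]$, depending only on $\kappa,p_1,p_2$, such that the worst-case error $\mathcal E$ of every $R$-round algorithm with delay $\tau_\theta$ satisfies the following.*

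*(a) $\mathcal E\ge\big(K\mu^2/\sigma^2+\pi^2/D^2\big)^{-1}$.*

*(b) $\mathcal E\ge\frac14D^2\alpha^{2R+2}(2R)^{-2R/d}\,K^{-2S/d}$.*

*(c) If $\theta<1$, then $\mathcal E\ge K^{-\frac{2}{d(1-\theta)}-o(1)}$, uniformly in $R$.*

*Parts (b) and (c) hold already for noiseless problems in which every $F_c$ is $\mu$-strongly convex.*

Part (a) is the classical bound for estimating a Gaussian mean. It shows that the constant in Theorem 2 is optimal. Parts (b) and (c) give the thresholds.

**Corollary 2.** *Fix $R$ and $\theta$. Worst-case error $(1+o(1))\sigma^2/(\mu^2K)$ is attainable for all $D,\sigma>0$ if and only if*

$$1+\theta+\dots+\theta^{R-1}>d/2.$$

*If the sum is less than $d/2$, even $O(1/K)$ is impossible. Furthermore:*

1. *Without delay, the least number of rounds for this guarantee is $\lfloor d/2\rfloor+1$.*
2. *If $\theta>1-2/d$, a constant number of rounds gives this guarantee. If $\theta<1-2/d$, error $O(1/K)$ is impossible even when $R$ grows with $K$.*

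Finally, we let the dimension vary.

**Corollary 3.** *Let $\theta=1$, and fix $n,(p_c),\mu,L,D,\sigma$ and $\eta>0$. For all $K\ge K_0$ and all $d\ge2$, the least number of rounds giving worst-case error at most $(1+\eta)\sigma^2/(\mu^2K)$ is $\Theta(\min\{d,\ln K\})$. Neither $K_0$ nor the implied constants depend on $d$.*

## 5 Conclusion

In fixed dimension, the optimal error over heterogeneous data needs only a bounded number of rounds. The inequality $1+\theta+\dots+\theta^{R-1}>d/2$ describes exactly how rounds can be traded against delay. We have not settled the case $\theta=1-2/d$ with a growing number of rounds, or the best dependence on $\kappa$ in Corollary 3.

## References

[1] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[2] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.

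[3] T. Dahan, R. Reshef, S. Goldstein, K. Y. Levy. Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum. arXiv:2605.02043, 2026.

[4] J. Duchi, F. Ruan, C. Yun. Minimax bounds on stochastic batched convex optimization. COLT, 2018.

[5] M. Friedlander, M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. SIAM J. Sci. Comput., 2012.

[6] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.

[7] M. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.

[8] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[9] S. Heinrich. Multilevel Monte Carlo methods. Large-Scale Scientific Computing, 2001.

[10] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

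[11] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

[12] K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[13] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[14] O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.

[15] S. Stich, S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. JMLR, 2020.

[16] M. van Dijk, N. V. Nguyen, T. N. Nguyen, L. M. Nguyen, Q. Tran-Dinh, P. H. Nguyen. Hogwild! over distributed local data sets with linearly increasing mini-batch sizes. arXiv:2010.14763, 2020.

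[17] B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. NeurIPS, 2020.

[18] Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. JMLR, 2013.

[19] H. Zhou, A. Han, A. Takeda, M. Sugiyama. The adaptive complexity of finding a stationary point. arXiv:2505.09045, 2025.

---

# Supplementary Material

## A Proofs for the Algorithm

### A.1 Proof of Lemma 1

Step 1 costs at most $s+n$ computations. Each triple $(r,j,u)$ in step 2 costs at most $2(m_j+n)\le4nm_j$ over all nodes. Since $d\ge2$,

$$|\mathcal N_j|\,m_j\le\Lambda3^d2^{jd}4^{b-j}\le\Lambda(3\cdot2^b)^d.$$

Summing over $b$ levels and $2A+1$ radii bounds the cost of step 2 by $\frac45W(b)$, and $n\le\frac15W(b)$. The number of candidates is bounded by $1+(2A+1)|\mathcal N_b|$. ∎

### A.2 Proof of Theorem 1

We have $W(b_i)=O(K_i^{\nu d}\ln^4K)$. Both $\nu d$ and $\beta/\theta$ are less than $1$, and $K_i$ is a fixed positive power of $K$. This gives the estimate for $s_i$. In particular, $s_i>0$ for large $K$.

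The index window of round $i$ has length $s_i+W(b_i)$, which suffices by Lemma 1. Every index $t$ in it satisfies

$$t\ge t^\theta\ge K_i^\beta\ge T_{i-1}.$$

Hence the windows are disjoint, and $w_{i-1}$ is available throughout round $i$. The upload bound follows from the count of candidates and $2^{b_i}\le2K^\nu$. ∎

## B Proofs of the Upper Bounds

We use Hoeffding's inequality in Hilbert space [13, Theorem 3.5]. If $Y_k$ are independent centered random vectors with $\|Y_k\|\le a_k$, then

$$\Pr\Big(\Big\|\sum_kY_k\Big\|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2\sum_ka_k^2}\Big).\tag{3}$$

### B.1 Proof of Lemma 2

Write $\varepsilon=2^{-b}$ and $g=\sum_cp_cg_c$. Note that $1/K\le\varepsilon\le1/(30\kappa)$.

**The mini-batch.** Given $w$, the vector $g$ is unbiased for $\nabla F(w)$. Since $p_c^2/\lceil p_cs\rceil\le p_c/s$, its variance is at most

$$\frac1s\sum_cp_c\,\mathbb E_{\mathcal D_c}\|\nabla f(w;\xi)-\nabla F_c(w)\|^2\le\frac{(\sigma+L\|w-w_*\|)^2}{s}.$$

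Here we split $\nabla f(w;\xi)$ into $\nabla f(w_*;\xi)$ and a term of norm at most $L\|w-w_*\|$, and used Minkowski's inequality. Averaging over $w$ gives, for every real $s>0$,

$$\|g-\nabla F(w)\|_{L^2}\le\frac{\sigma+L\|w-w_*\|_{L^2}}{\sqrt s}.\tag{4}$$

By strong convexity, $\nabla F$ is a bijection with a $1/\mu$-Lipschitz inverse. Define $y$ by $\nabla F(y)=\nabla F(w)-g$. Then (4) and $s\ge\varepsilon^{-2}$ give

$$\|y-w_*\|_{L^2}\le\frac\sigma{\mu\sqrt s}+\kappa\varepsilon\|w-w_*\|_{L^2}.\tag{5}$$

**The table.** Condition on $w$ and fix a candidate $x=w+ru$. The means of the differences along its chain telescope, so

$$G(x)-\big(\nabla F(x)-\nabla F(y)\big)=\sum_{j=1}^b\sum_cp_c\big(\Delta_c(r,j,u_j)-\mathbb E\Delta_c(r,j,u_j)\big).$$

This is a sum of independent centered vectors, one per sample. A sample of node $c$ at level $j$ contributes a vector of norm at most $4Lr2^{-j}p_c/\lceil p_cm_j\rceil$. The squares of these bounds sum to at most

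$$\sum_{j=1}^b\frac{16L^2r^24^{-j}}{m_j}=\frac{16b\,(L\varepsilon r)^2}{\Lambda}.$$

By (3), the norm of the sum exceeds $L\varepsilon r$ with probability at most $2e^{-\Lambda/(32b)}=2K^{-8}\le K^{-7}$.

There are at most $K$ candidates, and $r\le4\|x-w\|$. So, outside an event of probability at most $K^{-6}$,

$$\|G(x)-(\nabla F(x)-\nabla F(y))\|\le4L\varepsilon\|x-w\|\quad\text{for all candidates }x.\tag{6}$$

For $x=w$ both sides are zero.

**The selected candidate.** Assume (6), and let $\ell=\|y-w\|$. Suppose first that $\ell\le K^2$. We claim that some candidate $x$ satisfies

$$\|x-y\|\le2\varepsilon\ell+K^{-2},\qquad\|x-w\|\le2\ell.$$

If $\ell\le K^{-2}$, take $x=w$. Otherwise choose a radius with $r/2<\ell\le r$, and choose $u\in\mathcal N_b$ within $\varepsilon$ of $(y-w)/r$. Then $\|u\|\ge1/2-\varepsilon\ge1/4$, and $x=w+ru$ has both properties.

By (6) and smoothness, $\|G(x^+)\|\le\|G(x)\|\le10L\varepsilon\ell+LK^{-2}$. Applying (6) at $x^+$ now gives

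$$\mu\|x^+-y\|\le\|\nabla F(x^+)-\nabla F(y)\|\le10L\varepsilon\ell+LK^{-2}+4L\varepsilon\big(\|x^+-y\|+\ell\big).$$

Since $4\kappa\varepsilon\le1/2$, we get $\|x^+-y\|\le28\kappa\varepsilon\ell+2\kappa K^{-2}$. The projection does not increase the distance to $w_*$, and $\ell\le\|y-w_*\|+\|w-w_*\|$. Therefore

$$\|w^+-w_*\|\le(1+28\kappa\varepsilon)\|y-w_*\|+28\kappa\varepsilon\|w-w_*\|+2\kappa K^{-2}.\tag{7}$$

If instead $\ell>K^2$, then $\|w^+-w_*\|\le2K\le2\varepsilon\ell$, so (7) holds again.

**Expectation.** When (6) fails, we still have $\|w^+-w_*\|\le2K$. This event adds at most $2K\cdot K^{-3}$ to the $L^2$ norm. Take $L^2$ norms in (7), substitute (5), and use $1+28\kappa\varepsilon\le1+\gamma\le2$. This proves the lemma. ∎

### B.2 Proof of Theorem 2

Let $e_i=\|w_i-w_*\|_{L^2}$, $\gamma_i=30\kappa2^{-b_i}=O(K_i^{-\nu})$ and $Z_k=\sum_{j=0}^{k-1}\beta^j$.

We have $4^{b_i}\le4K_i^{2\nu}$ with $2\nu<1$. By Theorem 1, the hypotheses of Lemma 2 thus hold in every round once $K$ is large. Iterating the lemma gives

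$$e_R\le D\prod_{i=1}^R\gamma_i+\sum_{i=1}^R\frac{(1+\gamma_i)\sigma}{\mu\sqrt{s_i}}\prod_{j=i+1}^R\gamma_j+\frac{4R\kappa}{K^2}.\tag{8}$$

The first term is $O(K^{-\nu Z_R})$, and $\nu Z_R>1/2$ by assumption.

The summand with $i=R-k$ and $k\ge1$ is $O(K^{-\nu Z_k-\beta^k/2})$. Its exponent satisfies

$$\nu Z_k+\frac{\beta^k}2>\frac{Z_k+\beta^kZ_R}{2Z_R}=\frac{Z_{k+R}}{2Z_R}\ge\frac12.$$

The summand with $i=R$ equals $\frac{\sigma}{\mu\sqrt K}\big(1+O(K^{-\nu}+K^{-\delta_0})\big)$.

Hence $e_R\le\sigma/(\mu\sqrt K)+O(K^{-1/2-\delta})$ for some $\delta>0$. Squaring completes the proof. ∎

### B.3 Proof of Corollary 1

Since $S>d/2\ge1$, we have $R\ge2$, and Lemma 2 gives $e_{R-1}\to0$. The estimates following (8) also give $\gamma_Re_{R-1}=o(K^{-1/2})$.

Let $g$ and $y$ belong to the last round. By (7) and the bound for the event where (6) fails,

$$e_R\le(1+o(1))\|y-w_*\|_{L^2}+o(K^{-1/2}).$$

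Put $\Psi=(\nabla F)^{-1}$ and $\zeta=g-\nabla F(w_{R-1})$, so that $y=\Psi(-\zeta)$. Let $\zeta_*$ be the weighted mini-batch gradient on the same samples as $g$, evaluated at $w_*$. Independence and smoothness give

$$\|\zeta-\zeta_*\|_{L^2}\le Le_{R-1}/\sqrt{s_R}=o(K^{-1/2}).$$

Since $\Psi$ is Lipschitz, we may replace $y$ by $\Psi(-\zeta_*)$.

By the central limit theorem at each node, $\sqrt K\zeta_*$ converges in law to a centered Gaussian with covariance $\Sigma$. Its second moment converges to $\operatorname{tr}\Sigma$, so $K\|\zeta_*\|^2$ is uniformly integrable. So is $K\|\Psi(-\zeta_*)-w_*\|^2$, which is at most $K\|\zeta_*\|^2/\mu^2$.

The map $\Psi$ has derivative $H^{-1}$ at $0$. The delta method and uniform integrability give $K\,\mathbb E\|\Psi(-\zeta_*)-w_*\|^2\to\operatorname{tr}(H^{-1}\Sigma H^{-1})$. ∎

## C Tightness

### C.1 Proof of Theorem 3(a)

Let $f(w;\xi)=\frac\mu2\|w-\xi\|^2$. At every node, let $\xi$ be Gaussian with mean $w_*$ and covariance $\sigma^2I/(d\mu^2)$. Assumptions 1–3 hold whenever $\|w_*\|\le D$. The output is a randomized function of at most $K$ independent samples.

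Give the coordinates of $w_*$ independent priors with density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, where $a=D/\sqrt d$. The van Trees inequality [8] bounds the Bayes squared error of a coordinate from below by $1/(I_{\rm data}+I_{\rm prior})$. The two Fisher informations are $I_{\rm data}=Kd\mu^2/\sigma^2$ and $I_{\rm prior}=\pi^2d/D^2$. Summing over the $d$ coordinates proves (a). ∎

### C.2 Proof of Theorem 3(b)

**Stages.** Set $U_R=K$. If $U_i\ge1$, let $U_{i-1}$ be the largest cutoff not exceeding $(U_i-1)^\theta$. If $U_i=0$, let $U_{i-1}=0$. Downward induction gives

$$U_i\le T_i,\qquad U_i\le Q_i:=K^{\theta^{R-i}}.$$

In particular, $U_0=0$. Call the computations $U_{i-1}\le t<U_i$ *stage $i$*.

Every broadcast usable in stage $i$ has cutoff at most $U_{i-1}$. Thus a query in stage $i$ depends only on the algorithm's randomness, the earlier stages and the querying node's own answers. The rest of the proof uses only this property and the bounds $U_i\le Q_i$.

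**A random problem.** Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For $\|v\|\le1$, let $\phi_v(x)=\langle v,x\rangle\chi(\|x\|)$.

The Hessian of $\chi(\|x\|)$ has eigenvalues $\chi''(\|x\|)$ and $\chi'(\|x\|)/\|x\|$. Hence $\|\nabla^2\phi_v\|\le C_0$ in operator norm, with $C_0$ independent of $d$. Define

$$\alpha=\min\Big\{\frac14,\ \frac{\min\{p_1,p_2\}}{C_0}\cdot\frac{L-\mu}{L+\mu}\Big\},\qquad h_0=D,\qquad h_j=\frac{\alpha h_{j-1}}{(2RQ_j)^{1/d}}\quad(1\le j\le R).$$

Draw $v_0,\dots,v_R$ independently and uniformly from the unit ball. With $z_0=0$, set for $0\le j\le R$

$$z_{j+1}=z_j+\alpha h_jv_j,\qquad\psi_j(x)=\alpha h_j^2\,\phi_{v_j}\Big(\frac{x-z_j}{h_j}\Big).$$

The function $\psi_j$ depends only on $v_0,\dots,v_j$. It vanishes outside the closed ball $B_j=B(z_j,h_j)$. On $B(z_j,h_j/2)$ its gradient is the constant $\alpha h_jv_j$.

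Since $\alpha h_j+h_{j+1}\le h_j/2$, we have $B_{j+1}\subseteq B(z_j,h_j/2)$. Therefore at most one of the Hessians $\nabla^2\psi_j$ is nonzero at any point, and its norm is at most $\alpha C_0$.

Node 1 *owns* the even indices $j$, and node 2 owns the odd ones. Let $\mathcal D_c$ be a point mass whose loss is

$$F_c(x)=\frac{L+\mu}2\Big(\frac{\|x\|^2}2-\frac1{p_c}\sum_{j\text{ owned by }c}\psi_j(x)\Big).$$

By the choice of $\alpha$, we have $\mu I\preceq\nabla^2F_c\preceq LI$. The point $z_{R+1}$ lies in every ball $B(z_j,h_j/2)$, so

$$\nabla F(z_{R+1})=\frac{L+\mu}2\Big(z_{R+1}-\sum_{j=0}^R\alpha h_jv_j\Big)=0.$$

Thus $w_*=z_{R+1}$ and $\|w_*\|\le D$. Assumptions 1–3 hold, with zero variance.

**A modified run.** Run the algorithm with the same randomness, but answer the queries of stage $i$ after deleting all $\psi_j$ with $j\ge i$. In this run, stages $1,\dots,i$ depend on the problem only through $v_0,\dots,v_{i-1}$.

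Consider a query $x$ by node 1 or 2 in stage $i$. Let $j\in\{i,i+1\}$ be the smallest deleted index that this node owns, if there is one. Call the query a *hit* if $x\in B_j$. If it is not a hit, all deleted terms of that node vanish near $x$, and the answer is the true one. Queries with no deleted term are also answered truthfully. By induction on $t$, a modified run without hits coincides with the true run.

We claim that $x$ depends on the problem only through $v_0,\dots,v_{j-2}$. For $j=i+1$ this was noted above. For $j=i$, the earlier stages depend only on $v_0,\dots,v_{i-2}$. The node does not own $i-1$, so its answers in stage $i$ involve only the $\psi_k$ with $k\le i-2$. This proves the claim.

Given $v_0,\dots,v_{j-2}$ and the algorithm's randomness, $z_j$ is uniform in $B(z_{j-1},\alpha h_{j-1})$. Consequently,

$$\Pr(x\in B_j)\le\Big(\frac{h_j}{\alpha h_{j-1}}\Big)^d=\frac1{2RQ_j}.$$

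The queries associated with a given $j$ lie in the first $j$ stages, so there are at most $Q_j$ of them. Summing over $j=1,\dots,R$ shows that a hit occurs with probability at most $1/2$.

**The error.** Let $\tilde w$ be the output of the modified run. The vector $v_R$ is independent of the triple consisting of $\tilde w$, $z_R$ and the event that no hit occurs. It is centered, and $\mathbb E\|v_R\|^2=d/(d+2)\ge1/2$. Hence

$$\mathbb E\|w_R-w_*\|^2\ge\mathbb E\big[\mathbf 1_{\text{no hit}}\,\|\tilde w-z_R-\alpha h_Rv_R\|^2\big]\ge\frac{\alpha^2h_R^2}4.$$

Finally, $\prod_{j=1}^RQ_j=K^S$, so $h_R=D\alpha^R(2R)^{-R/d}K^{-S/d}$. The worst-case error is at least the average over our random problem, which proves (b). ∎

### C.3 Proof of Theorem 3(c)

Let $k$ be the least nonnegative integer with $K^{\theta^k}<2$, so that $k=O(\ln\ln K)$. If $R>k$, then $U_{R-k}\le1$ and hence $U_{R-k-1}=0$. Thus only the last $R'=\min\{R,k+1\}$ stages can be nonempty.

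Apply the argument of C.2 to these stages. It gives (b) with $R'$ in place of $R$, and with $S$ replaced by a sum that is at most $1/(1-\theta)$. Since $R'=O(\ln\ln K)$, the factor $\alpha^{2R'+2}(2R')^{-2R'/d}$ is $K^{-o(1)}$. ∎

### C.4 Proof of Corollary 2

Theorem 2 gives sufficiency. If $S<d/2$, Theorem 3(b) excludes error $O(1/K)$. If $S=d/2$, it gives error at least $C_1D^2/K$, with $C_1>0$ independent of $D$ and $\sigma$. This contradicts the guarantee whenever $\sigma^2<C_1\mu^2D^2$.

Item 1 is the case $S=R$. For item 2, $\theta>1-2/d$ implies $S>d/2$ for a large enough constant $R$. If $\theta<1-2/d$, then $2/(d(1-\theta))<1$, and Theorem 3(c) applies. ∎

### C.5 Proof of Corollary 3

All constants in this proof are independent of $d$. As before, $e_i=\|w_i-w_*\|_{L^2}$.

**Lower bound.** We may assume $R\le d$, so that $(2R)^{1/d}\le2$. By Theorem 3(b), error $O(1/K)$ requires

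$$2R\Big(\ln\frac2\alpha+\frac{\ln K}d\Big)\ge\ln K-O(1).$$

Hence $R=\Omega(\min\{d,\ln K\})$.

For the upper bound, let $\Gamma$ be a large constant with $2^{\Gamma/4}\ge60\kappa$.

**Upper bound when $\log_2K>\Gamma d$.** Run $R=4d$ rounds of Algorithm 1 from $w_0=0$, with $b=\lfloor(\log_2K)/(2d)\rfloor$. Then

$$\gamma=30\kappa2^{-b}\le60\kappa K^{-1/(2d)}\le K^{-1/(4d)}\le2^{-\Gamma/4},\qquad(3\cdot2^b)^d\le K^{3/4}.$$

It follows that $R(4^b+W(b))=o(K)$, uniformly in $d$. Put

$$M=(1-\gamma)\big(K-R(4^b+W(b))\big),\qquad s_i=4^b+\gamma^{R-i}M.$$

By Lemma 1 the total cost is at most $K$. Iterating Lemma 2 and using $\gamma^R\le1/K$ gives

$$e_R\le\frac DK+\frac{1+\gamma}{1-\sqrt\gamma}\cdot\frac\sigma{\mu\sqrt M}+\frac{4R\kappa}{K^2}.$$

Choosing first $\Gamma$ and then $K_0$ large makes $e_R^2\le(1+\eta)\sigma^2/(\mu^2K)$.

**Upper bound when $\log_2K\le\Gamma d$.** Here $O(\ln K)$ rounds are allowed, and we use mini-batch SGD. Put

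$$\rho=1-\frac1\kappa,\quad R=\lceil\kappa\ln(K\max\{1,D^2\})\rceil,\quad M=K-nR,\quad t_i=M\rho^{R-i},\quad s_i=t_i-t_{i-1}=\frac{t_i}\kappa.$$

In round $i$, form $g=\sum_cp_cg_c$ at $w_{i-1}$ as in step 1 of Algorithm 1, with sample size $s_i$. Let $w_i$ be the projection of $w_{i-1}-g/L$ onto $B(0,D)$, starting from $w_0=0$. The total cost is at most $M+nR=K$.

The map $x\mapsto x-\nabla F(x)/L$ is $\rho$-Lipschitz, being the gradient of a convex $\rho$-smooth function. Unbiasedness and (4) give $e_i^2\le\rho^2e_{i-1}^2+(\sigma+Le_{i-1})^2/(L^2s_i)$. Multiplying by $t_i^2$ yields

$$t_i^2e_i^2\le t_{i-1}^2e_{i-1}^2+\frac{s_i(\sigma+Le_{i-1})^2}{\mu^2}.\tag{9}$$

We have $t_0\le1$, $t_0e_0^2\le1$ and $e_i\le2D$. Summing (9) first gives $t_i^2e_i^2=O(t_i)$, and hence $(\sigma+Le_{i-1})^2\le\sigma^2+O(t_i^{-1/2})$. Summing (9) again with this estimate gives

$$M^2e_R^2\le1+\frac{M\sigma^2}{\mu^2}+O\Big(\sum_{i=1}^R\sqrt{t_i}\Big)=\frac{M\sigma^2}{\mu^2}+O(\sqrt M).$$

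Since $M=K-O(\ln K)$, the error is at most $(1+\eta)\sigma^2/(\mu^2K)$ for large $K$.

In both cases the number of rounds is $O(\min\{d,\ln K\})$. ∎
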